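# Framing Whole Plans: a Stack Semantics for Proof-Carrying Plans, and What It Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Proof-Carrying Plans (PCP) logic of Hill, Komendantskaya and Petrick allows the frame rule on single actions only, because on whole plans the rule is unsound. We ask what the logic PCP\* with the unrestricted rule proves. For contexts in the form produced by their PDDL translator, PCP\* is sound and complete for planning with a stack on which facts can be saved and restored. We then study whether a given specification has a well-typed plan. In PCP\* this problem is EXPTIME-complete for ground contexts, and 2EXPTIME-complete for first-order contexts over finitely many constants. Our main result concerns predicates of arity at most one over infinitely many constants. There the problem is in 2EXPSPACE for PCP, but for PCP\* it is interreducible with reachability in extended branching vector addition systems, and so is Ackermann-hard. If constraints may also compare constants in a dense order, this fragment is decidable for PCP and undecidable for PCP\*.

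## 1 Motivation

The PCP logic [1] treats a plan as a function whose type is a pair of states. Its frame rule adds an untouched fact to both states. Hill, Komendantskaya and Petrick observe that a derivation can forget a side effect of a plan, after which framing can contradict that effect. They therefore confine the rule to single actions.

Their counterexample leaves open what the rejected rule means. The rule has the usual shape of a frame rule, and it is valid under the linear-logic reading of actions discussed in [1]. One might expect it to make the logic degenerate, or at least to relax the planning problem into an easier one. We show that it adds a stack, and we measure the effect on *inhabitation*: given a context and two states, is there a plan of that type?

### 1.1 The results by means of an example

Take atoms $A,B$ and, for $X\in\{A,B\}$, three actions:

$$\begin{aligned}
\{X\mapsto +\}&\leadsto\{X\mapsto +\}\mid \mathit{lit}\,X\\
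\{\mathit{emp}\}&\leadsto\{X\mapsto -\}\mid \mathit{off}\,X\\
\{X\mapsto -\}&\leadsto\{X\mapsto -\}\mid \mathit{dark}\,X.
\end{aligned}$$

Abbreviate $\mathit{lit}\,X;\mathit{off}\,X$ as **open** $X$, and $\mathit{dark}\,X;\mathit{lit}\,X$ as **close** $X$. No world can execute **close** $X$. Yet we can shrink the postcondition of $\mathit{off}\,X;\mathit{dark}\,X$ to $\mathit{emp}$, and then frame in $X\mapsto+$. Doing this twice, starting from $A\mapsto+ * B\mapsto+$, we can type

> open $A$; open $B$; close $B$; close $A$.

However, no bracketing and no insertion of $\mathit{shrink}$ will type

> open $A$; open $B$; close $A$; close $B$.

Overwritten facts can come back, but only in last-in, first-out order. The table gives the consequences for inhabitation. *Monadic* means that all predicates have arity at most one.

| Contexts | PCP | PCP\* |
|---|---|---|
| ground | PSPACE-complete | EXPTIME-complete |
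| first-order, finitely many constants | EXPSPACE-complete | 2EXPTIME-complete |
| monadic, infinitely many constants | in 2EXPSPACE | interreducible with EBVASS reachability |
| monadic, constants $\mathbb Q$, with added constraints $<$ | decidable | undecidable |

The first two PCP entries are the classical bounds for STRIPS [2, 3], and the other two follow by standard methods. Our contribution is the stack semantics and the right-hand column.

Extended branching vector addition systems with states (EBVASS) arose from two-variable logic on data trees [4] and reappeared in program equivalence for ML [5]. Their *reachability* problem requires every resource to be used up. In contrast, PCP\* may discard facts freely, and its goals mention only finitely many objects. The central step (Lemma 8) shows that nested frames can nevertheless force a plan to finish its work on each of unboundedly many objects.

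### 1.2 Structure of the paper

Section 2 recalls the logic. Section 3 gives the stack semantics. Sections 4 and 5 treat finitely and infinitely many constants. Section 6 discusses related and future work.

## 2 The Logics PCP and PCP\*

### 2.1 Syntax

**States.** A *state* is a finite partial map from ground atoms to the polarities $\{+,-\}$. These are the valid states of [1], up to reordering. We write:

- $P<:Q$ if $Q\subseteq P$;
- $P*Q$ for the union of states with disjoint domains;
- $P\sqcup Q$ for $P$ overridden by $Q$;
- $P\setminus A$ for $P$ with the atom $A$ made undefined;
- $\bar z$ for the polarity opposite to $z$.

**Contexts.** A *context* $\Gamma$ is a finite set of distinctly named schemas $\phi(\bar x);\{P(\bar x)\}\leadsto\{Q(\bar x)\}\mid\alpha\,\bar x$, where $\phi$ is a list of constraints $t=t'$ and $t\ne t'$. An *action* $a$ is a ground instance whose constraints hold and whose two sides are valid states, written $\mathrm{pre}(a)$ and $\mathrm{post}(a)$.

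Throughout, we assume that every atom of a precondition also occurs in the postcondition. The translator of [1, §4.4] puts contexts in this form.

**Plans.** Plans are built from actions and $\mathit{shrink}$ by sequencing. The *trace* of a plan is its sequence of actions.

### 2.2 Rules

We leave $\Gamma$ implicit.

- **ApplyAction.** Derive $\{\mathrm{pre}(a)\}\leadsto\{\mathrm{post}(a)\}\mid a$.
- **Weakening.** From $\{P\}\leadsto\{Q\}\mid f$ and $P'<:P$, derive $\{P'\}\leadsto\{Q\}\mid f$.
- **Shrink.** From $\{P\}\leadsto\{Q\}\mid f$ and $Q<:Q'$, derive $\{P\}\leadsto\{Q'\}\mid f;\mathit{shrink}$.
- **Composition.** From $\{P\}\leadsto\{Q\}\mid f$, $\{Q'\}\leadsto\{R\}\mid f'$ and $Q<:Q'$, derive $\{P\}\leadsto\{R\}\mid f;f'$.
- **Frame.** From $\{P\}\leadsto\{Q\}\mid f$, with $A$ undefined in $P$ and $Q$, derive $\{P*A\mapsto z\}\leadsto\{Q*A\mapsto z\}\mid f$.

In PCP, the plan $f$ in Frame must be a single action. In PCP\* it is arbitrary. The *inhabitation problem* takes $\Gamma,P,Q$ and asks whether $\{P\}\leadsto\{Q\}\mid f$ is derivable for some $f$.

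## 3 Soundness and Completeness for a Stack Semantics

### 3.1 Runs

A configuration $(S,s)$ consists of a state and a stack of formula maps. There are three kinds of move:

$$\begin{array}{lll}
\text{action } a: & (S,s)\to(S\sqcup\mathrm{post}(a),\,s) & \text{if } S<:\mathrm{pre}(a),\\
\text{save } A: & (S,s)\to(S\setminus A,\ s\cdot(A\mapsto z)) & \text{if } S(A)=z,\\
\text{restore } A: & (S,\ s\cdot(A\mapsto z))\to(S\sqcup(A\mapsto z),\,s).
\end{array}$$

A run is *balanced* if its saves and restores match like parentheses. Such a run does not depend on the initial stack, so we speak of a balanced run from one state to another. A save of $A$ together with its matching restore is a *scope* on $A$. A run is *plain* if it consists of actions only.

**Theorem 1 (Stack Semantics).** *Let $\tau$ be a nonempty sequence of actions. PCP\* derives $\{P\}\leadsto\{Q\}\mid f$ for some $f$ with trace $\tau$ if and only if some balanced run with trace $\tau$ leads from $P$ to a state $S'<:Q$. The same holds for PCP and plain runs.*

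*Proof.* ($\Rightarrow$) We show by induction on the derivation that such a run starts from every $S<:P$.

*Base case (ApplyAction).* Perform $a$. We have $S\sqcup\mathrm{post}(a)<:\mathrm{post}(a)$.

*Inductive cases (Weakening, Shrink, Composition).* Use transitivity of $<:$, and concatenate runs.

*Inductive case (Frame in PCP\*).* Let $S<:P*A\mapsto z$. Save $A$. Since $S\setminus A<:P$, the hypothesis gives a balanced run to some $S'<:Q$. Restore $A$. As $A$ is undefined in $Q$, the result contains $Q*A\mapsto z$.

*Inductive case (Frame in PCP).* A derivation whose plan is a single action $a$ uses only ApplyAction, Weakening and Frame. Hence $Q\supseteq\mathrm{post}(a)$, and $a$ does not mention $A$. The one-step run given by the hypothesis therefore preserves $A\mapsto z$.

($\Leftarrow$) A balanced run with empty trace leaves the state unchanged. For a balanced run from $S$ to $S'$ with nonempty trace, we derive $\{S\}\leadsto\{S'\}$ by induction on its length. One more Shrink then finishes the proof.

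*Base case (one action $a$).* Frame in the maps of $S$ whose atoms $a$ does not mention, and apply Weakening.

*Inductive case (two shorter balanced runs in sequence).* Apply Composition, or drop a part whose trace is empty.

*Inductive case (a scope on $A$ around a run from $S\setminus A$ to $S''$).* The hypothesis gives $\{S\setminus A\}\leadsto\{S''\}$. Shrink to $S''\setminus A$ and frame in $A\mapsto S(A)$.

Only the last case needs the unrestricted rule. ∎

### 3.2 Blind writes

An action *writes $A$ blindly* if $A$ occurs in its postcondition but not in its precondition. A balanced run is *reduced* if every scope on an atom encloses a blind write of that atom.

**Lemma 2 (Reduction of Runs).** *For every balanced run there is a reduced one with the same trace and end states.*

*Proof.* After a save of $A$, the atom stays undefined until the first blind write of $A$ or the matching restore, whichever comes first. So if a scope on $A$ encloses no blind write of $A$, no move inside it involves $A$. We may delete this save and this restore. Repeat until the run is reduced. ∎

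**Corollary 3 (When Framing Plans Is Sound).** *Over a context $\Gamma$, PCP\* is sound for the possible world semantics if and only if no action of $\Gamma$ writes blindly.*

*Proof.* Without blind writes, reduced runs are plain. By Theorem 1, each PCP\* triple then has a PCP derivation with the same trace, and PCP is sound [1]. If $a$ blindly writes $A\mapsto z$, then Shrink and Frame give the false triple $\{\mathrm{pre}(a)*A\mapsto\bar z\}\leadsto\{A\mapsto\bar z\}\mid a;\mathit{shrink}$. ∎

For any atom $X$, define **open** $X$ and **close** $X$ as in Section 1.1. Each is a pair of consecutive actions, which may also involve other atoms. Call $X$ *bracketed* in a run if the actions mentioning it form exactly one **open** $X$ and one later **close** $X$.

**Lemma 4 (Brackets Do Not Cross).** *Let $X,X'$ be bracketed in a reduced balanced run. Then the order open $X$, open $X'$, close $X$, close $X'$ does not occur.*

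*Proof.* Between the two actions of close $X$, the value of $X$ changes from $-$ to $+$. So a scope on $X$ ends there. That scope encloses the only blind write of $X$, which is the second action of open $X$. It cannot begin before the first action of open $X$, because $X$ would then be undefined when that action reads it. Thus it runs from the middle of open $X$ to the middle of close $X$. The same holds for $X'$, and scopes do not cross. ∎

### 3.3 Programs as contexts

We describe contexts by nondeterministic programs. Each control location is a nullary atom. An action leading from $\ell$ to $\ell'\neq\ell$ has $\ell\mapsto+*\ell'\mapsto-$ in its precondition, and the opposite polarities in its postcondition. Self-loops pass through an extra location. Initially the start location is $+$ and all others are $-$. The goal requires the final location, which has no outgoing action.

Locations are never written blindly, so a reduced run never saves them. Its trace therefore follows the program.

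## 4 Inhabitation over Finitely Many Constants

We use Cook's theorem [7]. For $s(n)\ge\log n$, a language is in $\mathrm{DTIME}(2^{O(s(n))})$ exactly when it is accepted by a nondeterministic machine with work space $O(s(n))$ and an additional unbounded stack.

**Theorem 5 (Finite Domains).**

1. *For ground contexts, inhabitation is PSPACE-complete in PCP and EXPTIME-complete in PCP\*. The latter holds even if only one atom is ever written blindly.*
2. *For first-order contexts over a finite set of constants given in the input, it is EXPSPACE-complete in PCP and 2EXPTIME-complete in PCP\*.*

*Proof.* **Upper bounds.** The number $N$ of relevant ground atoms is linear in case 1 and exponential in case 2. By Theorem 1, inhabitation in PCP is reachability in a graph with $3^N$ vertices. In PCP\* it is reachability in a pushdown system with $3^N$ control states, which is decidable in time polynomial in the size of that system. One more bit records that an action has occurred.

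**The machine.** Take a language in EXPTIME or 2EXPTIME, a machine $M$ for it from Cook's theorem, and an input, which we build into the finite control. We may assume that the tape and stack alphabets are $\{+,-\}$, and that $M$ starts and accepts with an empty stack. Each transition is a tape step, a push $z$, or a pop $z$. The last is enabled when the top symbol is $z$.

On a shortest accepting run, the stack height is at most quadratic in the number of configurations of control and tape. So $M$ has room to record on its tape the number of pushes minus the number of pops. We make it do so, block on overflow or underflow, and accept only at zero. Then:

> (†) Every accepting path has equally many pushes and pops, even if the enabling condition of pops is ignored.

**The tape.** In case 1, use one atom for each cell and each head position, as in [2]. All are defined initially, and each action lists in its precondition every one that it changes.

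In case 2, let the tape have $2^m$ cells. Use constants $0,1$ and an $m$-ary predicate $T$ for the cells. Let $H_i(b)$ be $+$ if bit $i$ of the head address is $b$, and $-$ otherwise. A schema requiring $H_1(x_1),\dots,H_m(x_m)$ to be $+$ reads and rewrites $T(\bar x)$. The head is moved by ground actions without blind writes, one for each length of the carry. An initial sweep blindly sets each $T(\bar x)$ to $-$, exactly once. No scope can enclose that write, since the atom is undefined before it.

In both cases a reduced run saves none of these atoms, so the tape is simulated faithfully. Applied to machines without a stack, this gives the two lower bounds for PCP.

**The stack.** Add one atom $K$, with $K\mapsto-$ in the initial state and in the goal. Translate each stack operation into two consecutive actions:

$$\begin{array}{lll}
\text{push } z: & \{K\mapsto-\}\leadsto\{K\mapsto z\}, & \{\mathit{emp}\}\leadsto\{K\mapsto-\};\\
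\text{pop } z: & \{K\mapsto-\}\leadsto\{K\mapsto \bar z\}, & \{K\mapsto z\}\leadsto\{K\mapsto-\}.
\end{array}$$

An accepting run of $M$ gives a balanced run to the goal: save $K$ in the middle of each push and restore it in the middle of each pop.

Conversely, take a reduced balanced run to the goal. All its scopes are on $K$. Let $w$ be the word of polarities on the stack, followed by the current value of $K$ if there is one. The moves affect $w$ as follows.

- A save leaves $w$ unchanged.
- A restore leaves $w$ unchanged or deletes its last letter.
- The second action of a push appends a letter or rewrites the last one.
- Any other action on $K$ rewrites the last letter.

In the middle of pop $z$, the last letter changes from $\bar z$ to $z$, so at least one deletion occurs there. By (†),

$$\#\text{appends}\le\#\text{pushes}=\#\text{pops}\le\#\text{deletions}.$$

Since $|w|=1$ at both ends of the run, these are equalities. So every push appends, every pop contains exactly one deletion, and there are no other deletions. Hence push $z$ turns $v{-}$ into $vz{-}$, and pop $z$ can only turn $vz{-}$ into $v{-}$. The run thus follows an accepting run of $M$. ∎

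## 5 Inhabitation over Infinitely Many Constants

From now on there are infinitely many constants, and all predicates have arity at most one. A plan may use any number of objects about which nothing is known initially.

Constants occurring in $\Gamma,P,Q$ are *named*, and the others are *anonymous*. Derivability is invariant under permutations of the anonymous constants. The *global part* of a state is its restriction to nullary atoms and atoms on named constants. The *type* of a constant $c$ in a state $S$ is the partial map $R\mapsto S(R(c))$ on unary predicates. There are at most exponentially many global parts, types, and actions up to permutation.

**Theorem 6 (Monadic PCP).** *Monadic inhabitation in PCP is in 2EXPSPACE.*

*Proof.* Up to permutation, a state is determined by its global part and the number of anonymous constants of each nonempty type. Plain runs thus form a vector addition system with states, of exponential size. It has a transition for each action up to permutation, each global part, and each choice of types for the anonymous parameters, whenever these satisfy the precondition. The goal depends only on the global part. So this is a coverability problem, solvable in space exponential in the size of the system [8]. ∎

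### 5.1 From derivations to EBVASS

We recall the model of [4], omitting its input alphabet. An *EBVASS* has finitely many states, an initial state $q_0$, counters $1,\dots,k$, finitely many rules, and a set $\chi$ of triples of counters. It derives configurations $(q,\mathbf v)$, with $\mathbf v\in\mathbb N^k$, as follows.

- The configuration $(q_0,\mathbf 0)$ is derivable.
- A unary rule $(q',\pm\mathbf e_i,q)$ takes $(q',\mathbf v)$ to $(q,\mathbf v\pm\mathbf e_i)$.
- A binary rule $(q_1,q_2,q)$ takes $(q_1,\mathbf v_1)$ and $(q_2,\mathbf v_2)$ to state $q$. It first performs any number of *merges*. A merge along $(i,j,l)\in\chi$ removes a unit of counter $i$ from $\mathbf v_1$ and a unit of counter $j$ from $\mathbf v_2$, and produces a unit of counter $l$. The resulting vector is the sum of the two remainders and the units produced.

The *reachability problem* asks whether $(q_f,\mathbf 0)$ is derivable for a given state $q_f$.

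**Lemma 7 (Counting Derivations).** *Monadic inhabitation in PCP\* reduces in exponential time to EBVASS reachability.*

*Proof.* The set $D$ of inhabited pairs $(S,S')$ is the least set that contains every $(\mathrm{pre}(a),\mathrm{post}(a))$ and is closed under four operations:

1. adding to $S$ a map on an atom undefined in $S$;
2. removing a map from $S'$;
3. adding to both states a map on an atom undefined in both;
4. composing $(S,S')$ with $(S',S'')$.

The *profile* of a constant is the pair of its types in $S$ and $S'$. Our EBVASS has a counter for each profile, including $(\emptyset,\emptyset)$. Its main states are the pairs of global parts. A configuration $((g,g'),\mathbf v)$ *describes* $(S,S')$ if $g,g'$ are their global parts, and $\mathbf v$ counts the profiles in some finite set of anonymous constants containing all that occur in $S$ or $S'$. This determines the pair up to permutation.

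The rules are the following. Auxiliary states, which take part in no binary rule, spell out constant changes of the counters.

- In main states, counter $(\emptyset,\emptyset)$ may be freely incremented and decremented.
- A description of each action is built from $(q_0,\mathbf 0)$.
- Operations 1–3 either change the main state, or move one unit from an old profile to a new one.
- Binary rules take $(g,g')$ and $(g',g'')$ to $(g,g'')$. The set $\chi$ consists of all triples $((p,p'),(p',p''),(p,p''))$.

Every description of a pair in $D$ is derivable, by induction on $D$. For operation 4, describe both premises over the same set of constants and merge the two units of each constant.

Conversely, every derivable main configuration describes a pair in $D$. Only binary rules need an argument. Rename the premises so that merged units refer to the same constant and all other units refer to distinct constants. If $c$ is an unmerged constant of the left premise with profile $(p,p')$, frame its type $p'$ onto the right premise. If $c$ is unmerged on the right with profile $(p',p'')$, frame $p'$ onto the left premise. The two middle states now agree, and their composition is described by the conclusion.

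Since $P$ and $Q$ mention only named constants, $(P,Q)\in D$ exactly when $((P,Q),\mathbf 0)$ is derivable. ∎

### 5.2 Forcing a plan to clean up

We extend the programs of Section 3.3 with *colours* and *keys*.

Colours are unary predicates. An object has colour $\gamma$ if $\gamma$ is $+$ on it and all other colours are $-$. For $\gamma\ne\delta$, the recolouring $\gamma\to\delta$ is the schema

$$\{\gamma(x)\mapsto+*\delta(x)\mapsto-\}\leadsto\{\gamma(x)\mapsto-*\delta(x)\mapsto+\}.$$

The keys are nullary atoms $Y,Z$, initially $+$, and unary predicates $E,F,K$. The instruction "$\gamma\to\delta$, open $E$" recolours one object $x$ and opens $E(x)$. To ensure that both of its actions concern the same object, the first gives $x$ a colour private to this instruction, and the second changes that colour to $\delta$. Closing, and the other unary keys, are treated in the same way.

The instruction **create** blindly writes all unary predicates of its parameter. It sets the keys and the colour *raw* to $+$, and everything else to $-$.

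A *body* is a program with its own colours, including *free* and *done*, and possibly further unary predicates. It changes colours only by recolouring among its own colours. It mentions no other colour and none of $E,F,Y,Z$. It writes blindly only atoms $K(x)$. We place a body in the following *wrapper*, where **repeat** means zero or more times.

```
1  repeat { create }
2  open Z
3  raw → last, open E
4  open Y
5  repeat { raw → next, open E;    last → free, open F;    next → last }
6  BODY
7  repeat { done → next, close F;  last → gone, close E;   next → last }
8  close Y
9  last → gone, close E
10 close Z
```

**Lemma 8 (Clean-up).**

*(a) Suppose the body has a balanced run from entry to exit that starts with finitely many newly created objects recoloured* free*, touches no others, and leaves them all* done*. Then the wrapped specification is inhabited in PCP\*.*

*(b) Suppose the wrapped specification is inhabited in PCP\*. Then there is a reduced balanced run $\rho$ that executes lines 3–9, contains no create, and has scopes only on keys. When $\rho$ enters the body, each object with a colour of the body is* free*, and the body's further predicates are as create left them. When $\rho$ leaves the body, all these objects are* done.

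*Proof.* (a) Let the objects be $c_1,\dots,c_{m-1}$, and take one more object $c_m$. Create them all, and select them in this order in lines 3 and 5. The keys are opened in the order

$$Z,\ E(c_1),\ Y,\ E(c_2),\ F(c_1),\ E(c_3),\ F(c_2),\ \dots,\ E(c_m),\ F(c_{m-1}).\tag{1}$$

Run the body, and then select $c_{m-1},\dots,c_1$ in line 7. This closes the keys in the reverse order. Saving in the middle of each open and restoring in the middle of each close gives a balanced run to the goal.

(b) Take a reduced balanced run to the goal. The atom $Z$ is bracketed. By the proof of Lemma 4, some scope extends from the middle of line 2 to the middle of line 10. Let $\rho$ be the run inside it. It is balanced and reduced, and it contains no create. Hence all its scopes are on keys.

Before $\rho$, unary atoms have been given values only by create. Any save of a non-key unary atom was followed by a create that defined it again. So at the start of $\rho$, all created objects are *raw*, with their non-key atoms as create sets them. During $\rho$ these atoms evolve exactly as the program prescribes.

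Let $c_1,\dots,c_m$ be the objects that leave colour *raw*, in order. The keys are opened as in (1). On entry to the body, $c_1,\dots,c_{m-1}$ are *free* and $c_m$ is *last*. The colours ensure that each of $Y$, $E(c_i)$, $F(c_i)$ is opened at most once, closed at most once, and closed only after being opened. So those that are closed are bracketed in $\rho$.

Consider an iteration of line 7 in which $c_j$ is *last* and the *done* object $c_i$ is selected. It closes $F(c_i)$ and then $E(c_j)$. Both were opened before line 6, so by Lemma 4, $F(c_i)$ was opened after $E(c_j)$. By (1), this means $i\ge j-1$. Thus the index of the *last* object falls by at most one in each iteration.

Likewise, if line 9 closes $E(c_j)$, then $Y$ was opened after $E(c_j)$, so $j=1$. The index therefore goes from $m$ to $1$ and takes every value in between. Each of $c_1,\dots,c_{m-1}$ is selected in line 7. That line makes no object *done*, so they were all *done* when the body ended. ∎

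### 5.3 From EBVASS to derivations

An *editing automaton* has finite control and a stack. Besides push $\gamma$, pop $\gamma$ and changes of control, it has instructions edit $\gamma\to\delta$, with $\gamma\neq\delta$. An edit replaces one occurrence of $\gamma$, anywhere in the stack, by $\delta$. The automaton *accepts* if it can go from its initial to its final state, starting and ending with an empty stack.

**Lemma 9 (Exact Stack).** *Acceptance for editing automata reduces in polynomial time to monadic inhabitation in PCP\*. The schemas produced have at most one parameter and no constraints.*

*Proof.* Take the stack letters as colours. Turn the automaton into a body by the following translation, and wrap it.

| Instruction | Translation |
|---|---|
| push $\gamma$ | $\mathit{free}\to\gamma$, open $K$ |
| pop $\gamma$ | $\gamma\to\mathit{done}$, close $K$ |
| edit $\gamma\to\delta$ | $\gamma\to\delta$ |

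Given an accepting run, use one object for each push. The brackets are then well nested, and Lemma 8(a) applies.

Conversely, take $\rho$ from Lemma 8(b). Every *free* object ends *done*. So it is pushed exactly once and popped exactly once, and its key $K$ is bracketed. If an object were popped while a more recently pushed one was still unpopped, their brackets would cross, contradicting Lemma 4. Hence the colours of the pushed but unpopped objects, listed in order of pushing, evolve as the stack of the automaton. This list is empty at both ends. ∎

**Lemma 10 (Traversing an EBVASS Derivation).** *EBVASS reachability reduces in polynomial time to acceptance for editing automata.*

*Proof.* The stack holds return addresses, tags $\langle j\rangle$, and *cells*. A cell contains *new*, a counter $i$, or a marked counter $\hat l$. The automaton executes $\mathrm{Gen}(q_f)$, where the recursive procedure $\mathrm{Gen}(q)$ chooses one of the following alternatives.

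- *Leaf, if $q=q_0$:* do nothing.
- *Rule $(q',+\mathbf e_i,q)$:* call $\mathrm{Gen}(q')$; edit $\mathit{new}\to i$.
- *Rule $(q',-\mathbf e_i,q)$:* push *new*; call $\mathrm{Gen}(q')$; pop $i$.
- *Rule $(q_1,q_2,q)$:*
  - (B1) repeat { push *new* };
  - (B2) call $\mathrm{Gen}(q_1)$;
  - (B3) repeat { choose $(i,j,l)\in\chi$; edit $i\to\hat l$; push $\langle j\rangle$; push *new* };
  - (B4) call $\mathrm{Gen}(q_2)$;
  - (B5) repeat { choose $j$; pop $j$; pop $\langle j\rangle$ };
  - (B6) repeat { choose $l$; pop $\hat l$; edit $\mathit{new}\to l$ }.

A call pushes a return address first and pops it last, so it must remove exactly what it pushed. We say that an edit $\mathit{new}\to i$ *fills* a cell with $i$.

**From a derivation to a run.** In a derivation of $(q_f,\mathbf 0)$, give the counter units identities. Each is produced by an increment or a merge. Each is consumed at a proper ancestor, by a decrement or a merge.

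Follow the derivation, using one cell per unit. The consuming node pushes the cell before calling the child that supplies the unit, and the producing node fills it. For each merge, B3 marks the cell of the left unit and pushes that of the right unit, and B6 fills the cell of the result. All instructions succeed.

**From a run to a derivation.** The calls of an accepting run form a tree labelled consistently by states and rules. We must supply the vectors. An edit may hit an unintended cell, so a merge need not belong at the node that initiates it.

Call the cells pushed in B1 *left cells* and those pushed in B3 *right cells*. The tags force B5 to pop exactly the right cells, and B6 exactly the left cells. Thus every cell is filled once, and the cells that become marked are exactly the left cells. Let $b(x)$ be the node that fills cell $x$. A node fills cells only after all its recursive calls have returned.

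Let $x_1$ be a left cell pushed by node $t$. It is marked in one iteration of B3, at some node $u$, using some $(i,j,l)\in\chi$. So it had been filled with $i$. That iteration pushes a right cell $x_2$, which is filled with $j$ during step B4 of $u$. Finally, the iteration of B6 at $t$ that pops $x_1$ fills a cell $x_3$ with $l$, so $b(x_3)=t$.

Call $(x_1,x_2,x_3)$ a *triple*. Each right cell is the second member of exactly one triple. Each cell filled in B6 is the third member of exactly one triple.

The cell $x_1$ is filled and marked during the call $t$. Hence $b(x_1)$, $u$ and $b(x_2)$ lie in the subtree of $t$. The call $b(x_2)$ starts after $x_1$ is filled. By that time $b(x_1)$ has started and has finished its recursive calls. So these two nodes are incomparable, with $b(x_1)$ on the left. Their least common ancestor is the *meeting node* of the triple. It is a binary node in the subtree of $t=b(x_3)$, with $b(x_1)$ in its left subtree and $b(x_2)$ in its right subtree.

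Assign two nodes to each cell $x$.

- Its *source* is $b(x)$ if an increment fills it. Otherwise it is the meeting node of the triple whose third member is $x$.
- Its *sink* is the node that pushed it, if that node is a decrement. Otherwise it is the meeting node of the triple whose first or second member is $x$.

The source lies in the subtree of $b(x)$, and the sink is a proper ancestor of $b(x)$. If $x$ was filled with $i$, let it contribute $\mathbf e_i$ to every node on the path from its source, inclusive, to its sink, exclusive.

The root and the leaves receive $\mathbf 0$. An increment node is the source of exactly one cell and the sink of none. A decrement node is the sink of exactly one cell and the source of none. In both cases the cell has the counter named in the rule. At a binary node, each triple meeting there takes $\mathbf e_i$ from the left child and $\mathbf e_j$ from the right child, and produces $\mathbf e_l$, where $(i,j,l)\in\chi$. All other contributions pass through unchanged. This is a derivation of $(q_f,\mathbf 0)$. ∎

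**Theorem 11 (Monadic PCP\*).** *Over infinitely many constants, monadic inhabitation in PCP\* reduces in exponential time to EBVASS reachability. Conversely, EBVASS reachability reduces to it in polynomial time, even for schemas with at most one parameter and no constraints. In particular, the problem is Ackermann-hard.*

*Proof.* Combine Lemmas 7, 9 and 10. An EBVASS without binary rules is a vector addition system with states, for which reachability is Ackermann-hard [9, 10]. ∎

By [4], the problem is also interreducible with satisfiability of $\mathrm{FO}^2(<,+1,\sim)$ on finite data trees.

### 5.4 Order constraints

Richer constraints are one of the extensions suggested in [1]. The addition of an order already separates the two frame rules by decidability.

**Theorem 12 (Ordered Constants).** *Let the constants be $\mathbb Q$, and allow constraints $t<t'$ as well. Then monadic inhabitation is decidable in PCP and undecidable in PCP\*.*

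*Proof.* **PCP.** We follow the method used for data nets [13]. Encode a state by its nullary part and a word. The word lists, in increasing order, the named constants with their types and the nonempty types of anonymous constants. The code determines the state up to an order automorphism fixing the named constants. Order codes by equality of nullary parts and subword embedding. By Higman's lemma, this is a well-quasi-order.

Up to automorphism, a larger state only adds facts about extra anonymous constants. By density, an action on the smaller state can be chosen to avoid these constants. It then applies to the larger state too, and the two results are again ordered.

Suppose a code is minimal among those with a successor above a given code of length $n$. Then it has length at most $n+r$, where $r$ bounds the number of parameters of a schema. Indeed, a letter used neither by the action nor by the embedding can be deleted. The minimal predecessors are therefore computable by enumeration.

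The goal is upward closed, with a computable basis. Backward search through upward-closed sets terminates [12] and decides whether a nonempty plain run reaches it.

**PCP\*.** It is undecidable whether a finite automaton with one FIFO queue can reach its final state, starting and ending with an empty queue [14]. We translate such an automaton into a body, with its letters as colours and two further predicates, *Head* and *Tail*. The first action recolours one object from *free* to *done* and changes both predicates on it from $-$ to $+$. The queue instructions become the following schemas, which have no blind writes.

- *Enqueue $\gamma$*, with parameters $y<x$: move *Tail* from $y$ to $x$, and recolour $x$ from *free* to $\gamma$.
- *Dequeue $\gamma$*, with parameters $y<x$: move *Head* from $y$ to $x$, and recolour $x$ from $\gamma$ to *done*.

An accepting run is simulated by using objects in increasing order, so Lemma 8(a) applies.

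Conversely, take the run of Lemma 8(b). Objects are enqueued in increasing order and dequeued in increasing order. All end *done*, so the two sets of objects coincide. Hence the $i$th object dequeued is the $i$th enqueued, and the queue ends empty. ∎

## 6 Conclusions, Related and Future Work

The frame rule that [1] excludes has an exact meaning: it saves a fact and restores it later. The two logics agree when no action writes blindly. A single blindly written atom already makes ground inhabitation EXPTIME-complete. With unary predicates and infinitely many constants, the rule takes inhabitation from an elementary problem to EBVASS reachability.

**Frame Rules and Hoare Logics for Plans.** The logic and the unsoundness of framing whole plans are from [1]. The dependence of framing on the locality of commands is classical [16]. The condition in Corollary 3 is the condition on operators in the transition normal form of Pommerening and Helmert [17]. Zhao and Shen [15] prove completeness of a Hoare calculus for plans over three-valued states, and the PCP half of Theorem 1 is of that kind. We know of no earlier semantics or complexity analysis of the unrestricted rule.

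**Planning and Linear Logic.** Reading actions as Horn implications of linear logic gives Petri nets [19]. There a blind write adds a second resource, and both sequences of Section 1.1 can be executed. PCP\* lies strictly between this reading and STRIPS, since the validity of states forces surplus resources onto a stack. Planning with object creation and unrestricted arities is studied in [20]. Theorem 6 uses the counting abstraction familiar from [18].

**Stacks, Data and Counters.** The closest technical work is that of Jacquemard, Segoufin and Dimino [4], and of Cotton-Barratt, Murawski and Ong [5]. The latter relate EBVASS to automata with a stack and a finite memory for each data value. Editing automata are close relatives of these, and Lemmas 7 and 10 are in the spirit of those translations.

Those automata come with a reliable stack and an acceptance condition on all data values. PCP\* provides neither, and Lemmas 8 and 9 recover both from the frame rule. The counting argument in Theorem 5 adapts a familiar way of detecting losses in unreliable machines [21].

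**Future Work.** Theorem 11 locates monadic inhabitation in PCP\* but does not decide it. Bizière, Leroux and Sutre [6] recently proved reachability decidable for branching systems without merges, and they list the extended model as a remaining question. We also leave open the complexity of deciding whether a *given* action sequence is the trace of a PCP\* plan of a given type.
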